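# Sharp Limits of Markov Importance Sampling for Percentile Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods for chance-constrained and CVaR-constrained Markov decision processes (MDPs) average over the tail of a cumulative cost. When this tail has probability $\delta$, plain sampling needs order $1/\delta$ trajectories. Chow, Ghavamzadeh, Janson and Pavone proposed importance sampling as a remedy. We determine how much it can save in the worst case over finite MDPs, for the ordinary likelihood-ratio estimator with one Markov sampler. Such a sampler may be tuned to the model but does not see the accumulated cost. Accuracy is measured by mean relative error.

For a chance constraint with horizon $T\ge2$, the worst-case number of trajectories at fixed accuracy is
$$\min\{1/\delta,\ \log^{T-1}(1/\delta)\}^{1+o(1)}.$$
The saving in the exponent therefore disappears at $T\sim\log(1/\delta)/\log\log(1/\delta)$. In contrast, when stage costs are independent, $\delta^{-1/e-o(1)}$ trajectories suffice for every horizon and all finitely supported cost distributions, and the exponent $1/e$ is optimal. The second result also holds for CVaR, with $\delta$ defined as the mean excess cost divided by the maximum excess cost.

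## 1. Introduction

A percentile risk constraint concerns a small fraction of the trajectories of an MDP. In the policy gradient algorithm of Chow et al. (2015), only trajectories whose cumulative constraint cost reaches a threshold contribute to the risk term of the gradient. Stricter constraints thus give noisier estimates. Those authors list importance sampling for the right tail as a direction for future work. This paper asks how far that direction can go.

*Importance Sampling for Percentile Risk*: Bardou et al. (2009) and Tamar et al. (2015) use changes of measure to estimate CVaR and its gradient. In an MDP, the most direct change of measure replaces the policy and the transition kernel by other kernels on the same state space. We call the result a *Markov sampler*. Like the policies in the trajectory-based algorithm of Chow et al., it ignores the accumulated cost.

Their actor-critic algorithms add that cost to the state. On this augmented space the classical zero-variance sampler is Markov (Asmussen and Glynn, 2007), so our question is how much can be achieved without the augmentation. Bourigault et al. (2026) study a different problem, the allocation of a sampling budget among transition kernels.

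*State-Independent Importance Sampling*: Exponential tilts and their mixtures are asymptotically efficient in many light-tailed models (Sadowsky and Bucklew, 1990). For heavy tails, efficient methods include hazard rate twisting for a fixed number of summands (Juneja and Shahabuddin, 2002) and decompositions of the rare event (Murthy et al., 2014).

State-independent schemes are also known to fail in particular models (Glasserman and Kou, 1995; Glasserman and Wang, 1997). The closest lower bounds are those of Bassamboo et al. (2007), who bound the improvement available from state-independent sampling of a heavy-tailed random walk. To our knowledge, matching worst-case bounds were not known, either for MDPs or for sums of independent variables.

*Contributions*: Write $L=\log(1/\delta)$. We prove three results.

1. For chance constraints in general finite MDPs, the worst-case sample size of the best Markov sampler has logarithm $(1+o(1))\min\{L,(T-1)\log L\}$, uniformly in $T\ge2$.
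2. For independent stage costs and relative error $1/L$, that logarithm is $T\log(1+L/(eT))+o(L)$, uniformly in $T$ and for both criteria. This gives the exponent $1/e$. The upper bound assumes neither light tails, nor heavy tails, nor identical distributions.
3. For both criteria and every $\zeta>0$, there are MDPs with horizon at most $\zeta L$, and with size and integer costs polynomial in $L$, on which every Markov sampler needs $\delta^{-(1-\zeta)}$ trajectories.

The lower bounds concern the likelihood-ratio estimator with a single fixed sampler. The upper bounds are existence results, with samplers built from the model.

Section 2 states the problem. Sections 3 and 4 treat general MDPs and independent costs, with proofs in Appendices A and B. Section 5 extends the general lower bound to CVaR. Section 6 gives examples and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

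Fix a finite MDP with stages $t=0,\dots,T-1$, a given initial state, and a Markov policy with parameter $\theta$. At stage $t$ in state $x$, an *outcome* $b$ is drawn from a finitely supported law $P_t(\cdot\mid x)$. The outcome comprises the action and the randomness of the environment. It determines the next state and a real constraint cost $D_t(x,b)$, into which any discount factor is absorbed.

We write $P$ for the law of the trajectory $\xi$ and $\mathcal J=\sum_tD_t$. An instance has *independent stages* if there is one state per stage. In that case $\mathcal J$ is an arbitrary sum of $T$ independent, finitely supported variables.

For a threshold $\nu$, the *tail weight* is
$$\phi(z)=\mathbf 1\{z>\nu\}\quad\text{(chance constraint)},\qquad \phi(z)=(z-\nu)^+\quad\text{(CVaR)}.$$
Let $\phi_{\max}>0$ be the largest value of $\phi(\mathcal J)$. Define the *rarity* and the *tail law* by
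$$\delta=\frac{\mathbb E\phi(\mathcal J)}{\phi_{\max}},\qquad Q(\xi)=\frac{P(\xi)\phi(\mathcal J(\xi))}{\mathbb E\phi(\mathcal J)}.$$
For a chance constraint, $\delta$ is the violation probability. Logarithms are natural, and $\mathrm{KL}$ denotes relative entropy.

### 2.2 Problem Statement

The multiplier and policy updates of Chow et al. require, respectively,
$$\mathbb E\phi(\mathcal J)\qquad\text{and}\qquad \nabla_\theta\mathbb E\phi(\mathcal J)=\mathbb E[\phi(\mathcal J)\nabla_\theta\log P(\xi)].$$
Draw $\xi_1,\dots,\xi_N$ independently from a law $R$ whose support contains that of $Q$. The importance sampling estimate of $\mathbb E[\phi(\mathcal J)F(\xi)]$ is the average of $(P/R)\phi(\mathcal J)F$. Divided by $\mathbb E\phi(\mathcal J)$, it equals
$$\widehat F=\frac1N\sum_{i=1}^Nw(\xi_i)F(\xi_i),\qquad w=Q/R.$$
For $F=1$, its mean relative error is $\operatorname{err}_R(N)=\mathbb E\,|N^{-1}\sum_iw(\xi_i)-1|$.

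**Definition 1.** A *Markov sampler* is such a law $R$ generated by kernels $R_t(\cdot\mid x)$. For $\epsilon\in(0,1)$, let $N_\epsilon(R)$ be the least $N$ with $\operatorname{err}_R(N)\le\epsilon$. For a given criterion, define
$$N^*_\epsilon(T,L)=\sup\ \min_{R\text{ Markov}}N_\epsilon(R),$$
where the supremum is over instances with horizon $T$ and $\delta\ge e^{-L}$. Define $N^{\rm ind}_\epsilon(T,L)$ by restricting the supremum to independent stages, where Markov samplers are product measures.

The choice $R=P$ has $w\le e^L$, so $N_\epsilon^*(T,L)\le\lceil e^L/\epsilon^2\rceil$.

### 2.3 Reformulation by Uncovered Mass

Define the *uncovered mass*
$$U_R(K)=\sum_\xi\big(Q(\xi)-KR(\xi)\big)^+=\max_\Omega\{Q(\Omega)-KR(\Omega)\}.$$
It cannot increase when $Q$ and $R$ are replaced by marginals. The following lemma is a variant of the sample-size theorem of Chatterjee and Diaconis (2018).

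**Lemma 2.** For all $N,K\ge1$ and every real function $F$,
$$\operatorname{err}_R(N)\ge2U_R(N),\qquad 
\mathbb E|\widehat F-\mathbb E_QF|\le\|F\|_{L^2(Q)}\Big(\sqrt{K/N}+2\sqrt{U_R(K)}\Big).$$

*Proof.* The average weight $\bar w$ has mean one, so $\mathbb E|\bar w-1|=2(1-\mathbb E\min\{\bar w,1\})$. Moreover, $\min\{\bar w,1\}\le N^{-1}\sum_i\min\{w(\xi_i),N\}$, and the right side has mean $1-U_R(N)$. This proves the first inequality.

For the second, write $w=\min\{w,K\}+(w-K)^+$. The variable $\min\{w,K\}F$ has second moment at most $K\,\mathbb E_QF^2$. By Cauchy–Schwarz, $\mathbb E_R[(w-K)^+|F|]\le\|F\|_{L^2(Q)}\sqrt{U_R(K)}$. Add the errors of the two averages. ∎

Taking $F$ to be a coordinate of $\nabla_\theta\log P$ transfers our upper bounds to gradients: $\lceil N_\epsilon(R)/\epsilon\rceil$ trajectories give error at most $3\sqrt\epsilon\,\|F\|_{L^2(Q)}$.

The lower bounds transfer as well. In each hard instance, all outcomes are actions of a softmax policy. One initial action, *quit*, has probability $1/2$ and leads to zero tail weight. The derivative of $\log P$ with respect to its logit equals $-1/2$ on the support of $Q$. That gradient coordinate is therefore estimated with mean relative error exactly $\operatorname{err}_R(N)$.

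## 3. Chance Constraints in General MDPs

In the worst case, each stage after the first multiplies the sample size by about $L$, until the cost of plain sampling is reached.

**Theorem 3.** Consider chance constraints and fix $\epsilon\in(0,1)$. As $L\to\infty$, uniformly in $T\ge2$,
$$\log N^*_\epsilon(T,L)=(1+o(1))\min\{L,\ (T-1)\log L\}.$$
Moreover, there are absolute constants $c,C>0$ such that, for large $L$ and $1\le T-1\le L/(2\log L)$,
$$(cL)^{T-1}\le N^*_\epsilon(T,L)\le\epsilon^{-2}(CL)^{T-1}.$$
Both upper bounds also hold for CVaR.

The proof is in Appendix A. Its main steps are as follows.

1. The conditional tail probability is monotone in the accumulated cost. At each state, about $L$ representative costs cover the relevant conditional laws. Mixing their kernels gives the upper bound.
2. In the hard instance, the initial action encodes $T-1$ digits, each with $L^{1-o(1)}$ possible values, in the magnitude of its cost. The constraint is violated only if every later action is at least the corresponding digit.
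3. A counter makes larger actions unlikely under $Q$, so the sampler must nearly guess each digit. The counter starts at a random offset, which keeps it from revealing the digit.

## 4. Independent Stage Costs

Independence guarantees a polynomial saving at every horizon. Define
$$\Psi(T,L)=T\log\Big(1+\frac{L}{eT}\Big)\le\frac Le.$$

**Theorem 4.** For either criterion, as $L\to\infty$ and uniformly in $T\ge1$,
$$\log N^{\rm ind}_{1/L}(T,L)=\Psi(T,L)+O(L^{5/6}\log L).$$
If $\epsilon\in(0,1)$ is fixed and $T/L\to\infty$, then $\log N^{\rm ind}_\epsilon(T,L)=(1/e+o(1))L$.

Appendix B contains the proof, which has three parts.

1. We truncate each cost once and call the removed excess a jump. Up to a factor $e^{o(L)}$, almost all of $Q$ is dominated by a few exponential tilts of the truncated sum, each with some extra probability for jumps.
2. One product measure must then approximate all these tilts, which is a channel capacity problem. We prove that the capacity is largest for shifts of an exponential variable.
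3. Costs on widely separated scales realize these shifts and give the matching lower bound.

The first part also shows that one random choice per trajectory removes the exponent altogether.

**Corollary 5.** For either criterion, large $L$, independent stages and $\delta\ge e^{-L}$, some mixture $R$ of at most $L^2$ product measures satisfies $\log N_{1/L}(R)=O(L^{2/3}\log L)$, uniformly in $T$.

## 5. Extension to CVaR in General MDPs

The instances that attain Theorem 3 have exponentially many states in $T$ and very large cost ratios. Such ratios affect the rarity of the CVaR weight. Reusing each digit over many stages gives small instances that work for both criteria.

**Theorem 6.** Fix either criterion and $\zeta\in(0,1)$. For all large $L$ there is an instance with $\delta\ge e^{-L}$, horizon at most $\zeta L$, $O_\zeta(L)$ states per stage and actions per state, and integer costs of magnitude $L^{O_\zeta(1)}$, such that
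$$N_\epsilon(R)\ge e^{(1-\zeta)L}$$
for every Markov sampler $R$ and every $\epsilon<1$.

The proof is in Appendix A.3. In these instances $\nu=0$ is the value-at-risk at confidence level $\alpha=P(\mathcal J\le0)$, and $1-\alpha$ is within a factor $L^{O_\zeta(1)}$ of $\delta$.

## 6. Examples

### 6.1 Where the Exponent $1/e$ Comes From

This informal calculation is made rigorous in Appendix B.3. Suppose the first cost is very large with probability $e^{-L}$, and is barely above the threshold otherwise. Each later stage gives a small refund with probability $L/T$, where $T\gg L$. A violation then has two comparably likely causes: a large first cost, or the absence of refunds.

Let the sampler multiply the refund probability by $\rho$. It needs about $e^{\rho L}$ trajectories to see one without refunds. It needs about $e^{(\rho-1-\log\rho)L}$ to see the typical number of refunds that follow a large first cost. The two exponents agree at $\rho=1/e$, where both equal $L/e$. Theorem 4 shows that no sum of independent costs has a worse exponent.

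### 6.2 Comparison of Sampler Classes

The table gives the worst-case limit of $(\log N)/L$ at relative error $1/L$, for either criterion.

| Model and sampler | $T\sim L/10$ | $T\sim L$ | $T/L\to\infty$ |
|---|---|---|---|
| General MDP, Markov sampler | 1 | 1 | 1 |
| Independent stages, product sampler | 0.154 | 0.313 | $1/e\approx0.368$ |
| Independent stages, mixture of $L^2$ products | 0 | 0 | 0 |
| General MDP, sampler on the augmented state | 0 | 0 | 0 |

## 7. Conclusions and Future Work

We determined the worst-case exponent of Markov importance sampling for chance constraints in finite MDPs, and for both percentile criteria under independent costs. In general MDPs, a horizon that is an arbitrarily small multiple of $\log(1/\delta)$ already rules out a uniform polynomial saving. Under independence, the optimal worst-case exponent is $1/e$.

We leave three questions open: 1) the exact horizon at which the saving disappears for CVaR, which our results place between $(1-o(1))L/\log L$ and $o(L)$; 2) the analogue of Theorem 4 for variance in place of mean relative error; and 3) whether Corollary 5 extends to general MDPs.

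## Appendix A. Proofs for General MDPs

### A.1 The Upper Bound

We group accumulated costs by their conditional tail weight. This idea comes from the rounding of monotone branching programs (Meka and Zuckerman, 2009; Gopalan et al., 2010).

**Proposition 7.** For either criterion and $\delta\ge e^{-L}$, some Markov sampler satisfies
$$\mathbb E_Rw^2\le2\big(e(L+2T+2)\big)^{T-1}.$$

*Proof.* For a reachable state $x$ and accumulated cost $s$ at stage $t$, let $h_t(x,s)$ be the conditional mean of $\phi(\mathcal J)/\phi_{\max}$. It lies in $[0,1]$ and is nondecreasing in $s$. The law $Q$ has kernels
$$Q_t(b\mid x,s)=P_t(b\mid x)\,\frac{h_{t+1}(x',s+D_t(x,b))}{h_t(x,s)},$$
where $x'$ is the next state.

Fix $(t,x)$. Say that $s$ has level $i\ge0$ if $e^{-i-1}<h_t(x,s)\le e^{-i}$. Let $s_i$ be the largest reachable cost of level $i$, when there is one. For every $s$ of level $i$, monotonicity gives
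$$Q_t(\cdot\mid x,s)\le e\,Q_t(\cdot\mid x,s_i).$$

Put $\omega_i=\min\{1,e^{-(i-L)/(2T)}\}$. These numbers sum to at most $Z=L+2T+2$. Take $R_0=Q_0$, and for $t\ge1$ choose any kernel with
$$R_t(\cdot\mid x)\ge Z^{-1}\sum_i\omega_iQ_t(\cdot\mid x,s_i).$$
On the support of $Q$ we then have $w\le(eZ)^{T-1}e^{M/2}$, where $M=\max_t\log(\delta/h_t)\ge0$.

The $Q$-probability of a prefix is its $P$-probability times $h_t/\delta$. Stopping when $h_t$ first falls below $\delta e^{-v}$ therefore gives $Q(M>v)\le e^{-v}$. Hence $\mathbb E_Qe^{M/2}\le2$. The claim follows from $\mathbb E_Rw^2=\mathbb E_Qw$. ∎

### A.2 The Hard Instance

**Proposition 8.** Let $k\ge2$ and $m,B\ge1$ be integers, and put $T=mB+1$. Let $\Gamma=1$ for a chance constraint and $\Gamma=(2T)^{k^m}$ for CVaR. There is an instance with
$$\delta\ge\frac{k^{-(T-1)}\,4^{-Bk}}{4\Gamma}$$
on which every Markov sampler satisfies $N_\epsilon(R)\ge\frac14(k/768)^{T-1}$ for all $\epsilon<1$.

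*Proof.*

**Step 1 (Construction).** Set $\nu=0$ and $d_v=(2T)^{k^m-v}$. At stage $0$, quit has probability $1/2$ and leads to an idle state, with total cost zero. The other actions are pairs
$$y\in\{0,\dots,k-1\}^m,\qquad z\in\{0,\dots,Bk-1\}.$$
Their probabilities are chosen in Step 2. The pair $(y,z)$ costs $d_{\langle y\rangle}$, where $\langle y\rangle=\sum_iy_ik^{i-1}$.

Divide the remaining stages into $m$ consecutive blocks of length $B$, and let $i(t)$ be the block of stage $t$. In block $i$, the state is $(y_{i+1},\dots,y_m;r_t)$ and the action is $j_t\in\{0,\dots,k-1\}$. The counter satisfies
$$r_1=z-B\sum_iy_i,\qquad r_{t+1}=r_t+j_t.$$
Action $j$ in block $i$ costs $-d_v$, where
$$v=(j+1)k^{i-1}+\sum_{l>i}y_lk^{l-1}\le k^m.$$
This cost is an integer determined by the stage, state and action.

The actions $j_t$ are uniform except at the last stage. There, $j$ has probability $(2k)^{-1}4^{-(r_t+j)^+}$, and the remaining probability goes to an extra action of cost $-d_0$.

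**Step 2 (The tail law).** If $j<y_i$, then $v\le\langle y\rangle$, so this action alone forces $\mathcal J\le0$. The extra action does the same. If $j\ge y_i$, then $v\ge\langle y\rangle+1$, so the action removes at most a fraction $1/(2T)$ of the initial cost.

Thus $\mathcal J>0$ exactly when neither quit nor the extra action is taken and $j_t\ge y_{i(t)}$ for all $t$. In that case $1\le d_{\langle y\rangle}/2\le\mathcal J\le d_{\langle y\rangle}$. Given $(y,z)$, such a trajectory has probability
$$\tfrac12\,k^{-(T-1)}\,4^{-z}\prod_{t\ge1}4^{-(j_t-y_{i(t)})}.\tag{1}$$

Let $V_{y,z}=\mathbb E[\phi(\mathcal J)\mid y,z]$. Give the initial pairs total probability $1/2$, in proportion to $1/V_{y,z}$. Then $(y,z)$ is uniform under $Q$, and $\mathbb E\phi(\mathcal J)\ge\frac12\min V_{y,z}$. The bound on $\delta$ follows from (1) with $j_t=y_{i(t)}$, and from $\phi_{\max}\le\Gamma$.

Let $Q^\circ$ draw $(y,z)$ uniformly and then draw the $j_t$ independently from $q(\cdot\mid y_{i(t)})$, where
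$$q(j\mid a)\propto4^{-(j-a)}\,\mathbf 1\{a\le j<k\}.$$
By (1), $Q=Q^\circ$ for a chance constraint. For CVaR we have $Q\le2Q^\circ$, since the positive values of $\mathcal J$ vary by at most a factor two given $(y,z)$.

**Step 3 (The state hides the digit).** Work under $Q^\circ$ and fix a stage $t$ in block $i$. Condition on all digits other than $y_i$ and on the actions of earlier blocks. The state $x_t$ is then a function of $r_t$, and
$$r_t=z+\text{constant}+\Big(\sum_{t'<t,\ i(t')=i}j_{t'}-By_i\Big).$$
The term in parentheses has magnitude less than $Bk$, so $r_t$ takes at most $3Bk$ values. The offset $z$ is independent of that term and $y_i$ jointly, and $y_i$ is still uniform. Each value of $(y_i,r_t)$ therefore has probability at most $1/(Bk^2)$.

It follows that, for any Markov sampler and any integer $o\ge0$,
$$\mathbb E_{Q^\circ}R_t(y_i+o\mid x_t)\le3/k,$$
where nonexistent actions have probability zero. Since $q(a+o\mid a)\le4^{-o}$, Jensen's inequality gives
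$$\mathbb E_{Q^\circ}\sqrt{\frac{R_t(j_t\mid x_t)}{q(j_t\mid y_i)}}\le\sum_{o\ge0}2^{-o}\sqrt{3/k}=2\sqrt{3/k}.$$

**Step 4 (Uncovered mass).** Let $\Omega$ be the subset of the support of $Q^\circ$ on which the average of these $T-1$ square roots is at most $16\sqrt{3/k}$. Markov's inequality gives $Q^\circ(\Omega)\ge7/8$, so $Q(\Omega)\ge3/4$. By the arithmetic–geometric mean inequality, on $\Omega$ we have
$$\prod_{t\ge1}R_t(j_t\mid x_t)\le(768/k)^{T-1}\prod_{t\ge1}q(j_t\mid y_{i(t)}).$$
Multiplying by $R_0(y,z)$ and summing gives $R(\Omega)\le(768/k)^{T-1}$. By Lemma 2, $\operatorname{err}_R(N)\ge1$ whenever $N\le\frac14(k/768)^{T-1}$. ∎

### A.3 Proofs of Theorems 3 and 6

*Proof of Theorem 3.* We have $N_\epsilon(R)\le\lceil\mathbb E_Rw^2/\epsilon^2\rceil$. For the upper bounds, use Proposition 7 when $(T-1)\log L\le L$, and use $R=P$ otherwise.

For the asymptotic lower bound, apply Proposition 8 with $B=1$, $k=\lfloor L/\log L\rfloor$ and $m=\min\{T-1,k\}$. Add idle stages to reach horizon $T$. For large $L$,
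$$\log(1/\delta)\le m\log k+(k+1)\log4\le L-\frac{L\log\log L}{\log L}+(k+1)\log 4\le L.$$
The logarithm of the sample size is at least $m\log(k/768)-\log4=(1-o(1))m\log L$, which is the claimed bound.

When $T-1\le L/(2\log L)$, take instead $B=1$, $m=T-1$ and $k=\lfloor L/4\rfloor$. Again $\delta\ge e^{-L}$, and the sample size is at least $(cL)^{T-1}$. ∎

*Proof of Theorem 6.* Let $k$ be a large constant, and take $m=k$ and $B=\lfloor(L-\sqrt L)/(k\log(4k))\rfloor$. Proposition 8 gives
$$\log(1/\delta)\le kB\log(4k)+O_k(\log L)\le L$$
and
$$\log N_\epsilon(R)\ge(1-o(1))\,L\,\frac{\log(k/768)}{\log(4k)}.$$
Choose $k$ so that the last fraction exceeds $1-\zeta/2$ and $1/\log(4k)<\zeta/2$. This gives the stated sample size and horizon. The counter and the initial action each take $O_k(L)$ values, and all costs have magnitude at most $(2T)^{k^k}$. ∎

## Appendix B. Proofs for Independent Stages

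Throughout, $L$ is sufficiently large and the constants in $O(\cdot)$ are absolute.

### B.1 Two Information Inequalities

**Lemma 9.** If distributions $P',R'$ satisfy $\log(P'/R')\le M$ with $M\ge0$, then
$$\mathbb E_{P'}\log^2(P'/R')\le(2+M)\,\mathrm{KL}(P'\|R').$$

*Proof.* Let $\chi(v)=ve^v-e^v+1=\int_0^vse^s\,ds\ge0$. For $v\le M$,
$$v^2e^v=\int_0^v(2+s)se^s\,ds\le(2+M)\chi(v).$$
Substitute $v=\log(P'/R')$ and integrate against $R'$. The integral of $\chi(v)$ is the relative entropy. ∎

The next lemma compares an ordered family with the additive exponential noise channel with inputs in $[0,\ell]$. That channel is known to have capacity $\log(1+\ell/e)$ (Rose and Mian, 2016), and the same constant $1/e$ appears in the Poisson channel (Kabanov, 1978). The comparison is an ordered version of a mutual information bound of Haussler and Opper (1997).

**Lemma 10.** Let $\pi_0,\dots,\pi_n$ be positive distributions on a finite set, and let $0\le u_0\le\dots\le u_n\le\ell$. Suppose that $\mathrm{KL}(\pi_j\|\pi_i)\le u_j-u_i$ for $i\le j$. Then:

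(a) under every prior, the mutual information between the index $i$ and a sample from $\pi_i$ is at most $\log(1+\ell/e)$;

(b) some distribution $R^\circ$ satisfies $\mathrm{KL}(\pi_i\|R^\circ)\le\log(1+\ell/e)$ for all $i$.

*Proof.* Represent the index as a nondecreasing function $i(z)$ of a uniform $z\in(0,1)$. Put $\bar\pi_z=z^{-1}\int_0^z\pi_{i(y)}\,dy$. Since $\pi_{i(z)}$ is the derivative of $z\bar\pi_z$, at each outcome we have
$$\int_0^1\pi_{i(z)}\log(z\bar\pi_z)\,dz=\bar\pi_1\log\bar\pi_1-\bar\pi_1.$$
Sum over outcomes and use $\int_0^1\log z\,dz=-1$. This shows that the mutual information equals
$$I=\int_0^1\mathrm{KL}(\pi_{i(z)}\|\bar\pi_z)\,dz.\tag{2}$$
Jensen's inequality for the convex log-sum-exp function gives
$$\mathrm{KL}(\pi_{i(z)}\|\bar\pi_z)\le-\log\frac1z\int_0^ze^{-\mathrm{KL}(\pi_{i(z)}\|\pi_{i(y)})}dy\le-\log\frac1z\int_0^ze^{u_{i(y)}-u_{i(z)}}dy.\tag{3}$$

Now consider the densities $E_i(v)=e^{u_i-v}\mathbf 1\{v\ge u_i\}$ under the same prior. Identity (2) holds for them too. On the support of $E_{i(z)}$, every $E_{i(y)}$ with $y\le z$ equals $e^{u_{i(y)}-u_{i(z)}}E_{i(z)}$, so (3) holds with equality.

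Hence $I$ is at most the mutual information of the family $(E_i)$. The latter is at most $\max_i\mathrm{KL}(E_i\|f)$ for any density $f$. Take $f(v)=1/(\ell+e)$ on $[0,\ell]$ and $f(v)=e^{1+\ell-v}/(\ell+e)$ for $v>\ell$. Memorylessness gives
$$\mathrm{KL}(E_i\|f)=-1+\log(\ell+e)+\int_\ell^\infty(v-\ell-1)E_i(v)\,dv=\log(1+\ell/e).$$
This proves (a).

For a finite channel, the output law $R^\circ$ of a prior that maximizes $I$ satisfies $\mathrm{KL}(\pi_i\|R^\circ)\le\max I$ for every $i$ (Gallager, 1968, Theorem 4.5.1). This proves (b). ∎

### B.2 The Upper Bound in Theorem 4, and Corollary 5

Separating large jumps from a tilted remainder is a classical device (Nagaev, 1979; Murthy et al., 2014). Here the truncation is chosen so that all estimates are independent of the distributions and of $T$. Put
$$\Delta=L^{1/3},\qquad k_0=\lceil4L^{2/3}\rceil.$$

**Step 1 (Reduction to an event).** Append an independent stage of cost $-Z$, where $Z$ has distribution function $\phi/\phi_{\max}$ on the support of $\mathcal J$. Let $A$ be the event that the total cost is nonnegative. Then $P(A)=\delta$, and the original tail law is a marginal of $P(\cdot\mid A)$.

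Append also $\lceil2L/\Delta\rceil$ dummy stages. Each has a small positive cost with probability $e^{-\Delta}$, and zero cost otherwise. Choose that cost small enough to leave $A$ unchanged.

Marginalization preserves product measures and does not increase uncovered mass. We may therefore work with the enlarged instance and $Q=P(\cdot\mid A)$. Its horizon $T'$ satisfies
$$\Psi':=\Psi(T',L)\le\Psi(T,L)+(T'-T)\log(1+L)=\Psi(T,L)+O(L^{2/3}\log L).\tag{4}$$

**Step 2 (Truncation).** For $\eta\ge0$, there is a unique $z_t(\eta)$ such that $\min\{e^{\eta D_t-z_t(\eta)},e^\Delta\}$ is a probability density with respect to $P_t$. The sum of the relative entropies of these capped tilts is continuous in $\eta$ and vanishes at zero. It exceeds $L$ for large $\eta$, because the contribution of each dummy stage tends to $\Delta$. Rescale the costs so that the sum equals $L$ at $\eta=1$.

Define
$$c_t=z_t(1)+\Delta,\qquad X_t=\min\{D_t,c_t\},\qquad G_t=D_t-X_t.$$
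Say that stage $t$ *jumps* if its excess $G_t$ is positive. For $\eta\in[0,1]$, let $P_{t,\eta}$ have log-density
$$\Lambda_{t,\eta}=\eta X_t-\log\mathbb Ee^{\eta X_t}$$
with respect to $P_t$. Thus $P_{t,1}$ is the capped tilt at $\eta=1$. Set
$$a_t(\eta)=\eta c_t-\log\mathbb Ee^{\eta X_t},\qquad u_t(\eta)=\mathrm{KL}(P_{t,\eta}\|P_t)=a_t(\eta)-\eta a_t'(\eta).$$
Write $P^\eta=\prod_tP_{t,\eta}$, $\Lambda_\eta=\sum_t\Lambda_{t,\eta}$ and $u=\sum_tu_t$, so that $u(1)=L$.

The function $a_t$ is concave and nondecreasing, with $a_t(0)=0$ and $a_t(1)=\Delta$. We have $\Lambda_{t,\eta}\le a_t(\eta)$, with equality at a jump. Since the mean of $X_t$ increases with the tilt,
$$\mathrm{KL}(P_{t,\eta'}\|P_{t,\eta})\le u_t(\eta')-u_t(\eta)\qquad(\eta\le\eta').\tag{5}$$
Lemma 9 and the inequality $u_t(1)\ge\chi(\Delta)P(G_t>0)$ give, respectively,
$$\sum_t\mathbb E_{P^\eta}\Lambda_{t,\eta}^2\le(2+\Delta)L,\qquad 
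\sum_tP^\eta(G_t>0)\le e^\Delta\sum_tP(G_t>0)\le\frac L{\Delta-1}\le k_0.\tag{6}$$

**Step 3 (A grid and a typical set).** There is a grid $\mathcal H\subset[0,1]$ of at most $L^2$ points, including $0$ and $1$, such that between neighboring points $u$ increases by at most $1$ and each $a_t$ by at most $2$.

To construct it, let $H=\{t:u_t(1)>1\}$, so that $|H|\le L$. Choose the grid so that $u(\eta)+\sum_{t\in H}a_t(\eta)+\Delta\eta$ has increments at most one. For $t\notin H$, the chord and the tangent at $1$ of the concave function $a_t$ give $0\le a_t(\eta)-\Delta\eta\le u_t(1)\le1$. The grid therefore works for these stages too.

Next, partition the stages into $\lceil L^5\rceil$ groups, some possibly empty. For a group $S$ and $g>0$, define the *rank*
$$r_{S,\eta}(g)=\sum_{t\in S}P^\eta(G_t\ge g)=\sum_{t\in S}e^{a_t(\eta)}P(G_t\ge g).$$
It is nondecreasing in $\eta$. Call $\xi\in A$ *typical* if

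- it has at most $k_0$ jumps,
- its jumps lie in distinct groups, and
- each jump, of excess $g$ in group $S$, has $r_{S,0}(g)\ge e^{-2L}$.

By (6), the first condition fails with $P$-probability at most $(Le^{-\Delta})^{k_0}\le e^{-2L}$. By a union bound, the third fails with $P$-probability at most $e^{-2L}$ per group. Under a uniformly random assignment to groups, a fixed set of at most $k_0$ jumps has a collision with probability at most $k_0^2/L^5$. Since $Q\le e^LP$, we can fix a partition for which the typical set has $Q$-probability $1-O(L^{-3})$.

**Step 4 (A tilt for each typical trajectory).** Fix a typical $\xi$. Let $\mathcal E$ be the set of groups in which it jumps, and let $g_S$ be its excess in group $S$. Put
$$\psi(\eta)=\sum_{S\in\mathcal E}\log r_{S,\eta}(g_S)-\Lambda_\eta(\xi).$$
We claim that
$$\min_{\eta\in\mathcal H}\psi(\eta)\le\log\delta+O(L^{2/3}).\tag{7}$$

Let $\tau=(\tau_S)_{S\in\mathcal E}$ select one stage from each of these groups. On pairs $(\tau,\xi')$, define
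$$\widetilde P(\tau,\xi')=P(\xi')\prod_{S\in\mathcal E}\mathbf 1\{G_{\tau_S}(\xi')\ge g_S\},\qquad Y=\sum_t\big(X_t(\xi')-X_t(\xi)\big).$$
Since $\eta Y=\Lambda_\eta(\xi')-\Lambda_\eta(\xi)$, independence gives $\sum\widetilde Pe^{\eta Y}=e^{\psi(\eta)}$. Thus $\widetilde P^\eta=\widetilde Pe^{\eta Y-\psi(\eta)}$ is a probability law under which $Y$ has mean $\psi'(\eta)$.

Under $\widetilde P^\eta$ the selections are independent, and $\tau_S=t$ has probability proportional to $e^{a_t(\eta)}P(G_t\ge g_S)$. Given $\tau$, the stages are independent. A selected stage has law $P_t(\cdot\mid G_t\ge g_S)$, and every other stage has law $P_{t,\eta}$. The conditional mean of $\Lambda_\eta(\xi')$ is therefore
$$u(\eta)+\sum_{S\in\mathcal E}\big(a_{\tau_S}(\eta)-u_{\tau_S}(\eta)\big),\tag{8}$$
and each summand lies in $[0,\Delta]$. By (6) and the law of total variance,
$$\operatorname{Var}_{\widetilde P^\eta}(\eta Y)\le(2+\Delta)L+k_0\Delta^2\le8L^{4/3}.$$
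The expected number of jumps is at most $2k_0$. Set $\sigma=6L^{2/3}$.

*Case 1: $\psi'(1)\le\sigma$.* By (8), $\Lambda_1(\xi)\ge L-\sigma$. By (6) and $\log r\le r$, the logarithms of the ranks sum to at most $k_0$. Hence $\psi(1)\le-L+\sigma+k_0$, which gives (7).

*Case 2: $\psi'(1)>\sigma$.* Choose $\eta\in(0,1)$ with $\eta\psi'(\eta)=\sigma$. By the inequalities of Chebyshev and Markov, with $\widetilde P^\eta$-probability at least $1/2$ we have $0\le\eta Y\le2\sigma$ and at most $8k_0$ jumps. This set of pairs has $\widetilde P$-mass at least $\frac12e^{\psi(\eta)-2\sigma}$.

For each such pair, both $\sum_tX_t$ and $\sum_tG_t$ are at least as large on $\xi'$ as on $\xi$. Hence $\xi'\in A$. Each $\xi'$ occurs with at most $2^{8k_0}$ selections, so
$$\delta\ge2^{-8k_0-1}e^{\psi(\eta)-2\sigma}.$$

It remains to move $\eta$ to the grid. Let $\eta_-$ be the largest grid point not exceeding $\eta$. Then
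$$\psi(\eta_-)-\psi(\eta)=\mathrm{KL}(\widetilde P^\eta\|\widetilde P^{\eta_-})-(\eta-\eta_-)\psi'(\eta)\le2k_0+1.$$
Indeed, $\psi'(\eta)>0$, each selection has likelihood ratio at most $e^2$, and the unselected stages contribute at most $1$ by (5). This proves (7).

**Step 5 (Domination by product measures).** We boost each jump by its reciprocal rank, in the spirit of hazard rate twisting. For $\eta\in\mathcal H$, $t\in S$ and an outcome $b$ with excess $g>0$, put
$$\rho_{t,\eta}(b)=\frac{P_{t,\eta}(b)}{L^9\max\{r_{S,\eta}(g),e^{-2L}\}}.$$
Set $\rho_{t,\eta}(b)=0$ on all other outcomes.

Order the jump outcomes of a group by decreasing excess. The rank of each is at least the cumulative mass up to and including it. For a fixed group and a fixed $\eta$, the total added mass is therefore at most
$$L^{-9}\int_0^L\frac{dv}{\max\{v,e^{-2L}\}}\le3L^{-8}.$$
Summing over groups and grid points gives $\sum_{t,\eta,b}\rho_{t,\eta}(b)\le1$.

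The product measure $M^\eta=\prod_t(P_{t,\eta}+\rho_{t,\eta})$ thus has mass at most $e$. For typical $\xi$, keeping only $\rho_{t,\eta}$ at the jumps gives $M^\eta(\xi)\ge P(\xi)e^{-\psi(\eta)}L^{-9k_0}$. By (7),
$$Q(\xi)\le e^{\sigma_1}\max_{\eta\in\mathcal H}M^\eta(\xi),\qquad\sigma_1=O(L^{2/3}\log L).\tag{9}$$

The uniform mixture of the normalized $M^\eta$ consequently has uncovered mass $O(L^{-3})$ at $K=L^2e^{\sigma_1+1}$. Lemma 2 with $N=\lceil4L^2K\rceil$ proves Corollary 5.

**Step 6 (One product sampler).** By (5) and Lemma 10(b), each stage has a law $R_t^\circ$ with
$$\mathrm{KL}(P_{t,\eta}\|R_t^\circ)\le\log(1+u_t(1)/e)\qquad(\eta\in\mathcal H).$$
By concavity, these bounds sum to at most $\Psi'$.

Let $\bar P_t$ be the average of $P_{t,\eta}$ over the grid. Lemma 10(a) with the uniform prior gives $\sum_t\mathrm{KL}(P_{t,\eta}\|\bar P_t)\le|\mathcal H|\Psi'\le L^3$. Define $R'_t=(1-L^{-3})R_t^\circ+L^{-3}\bar P_t$. By convexity of relative entropy and by construction,
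$$\sum_t\mathrm{KL}(P_{t,\eta}\|R_t')\le\Psi'+1,\qquad P_{t,\eta}/R'_t\le L^5.$$

Put $p=L^{-1/6}$. Using Lemma 9 and $e^v\le1+v+v^2$ for $v\le1$, we obtain
$$\sum_bP_{t,\eta}(b)^{1+p}R'_t(b)^{-p}\le1+p\big(1+p(2+5\log L)\big)\mathrm{KL}(P_{t,\eta}\|R'_t).$$

Let $M=\prod_t(R'_t+\sum_{\eta\in\mathcal H}\rho_{t,\eta})$, which has mass at most $e$. The function $(a,b)\mapsto a^{1+p}b^{-p}$ is convex and homogeneous of degree one, hence subadditive. Adding the jump terms to its two arguments therefore increases the last sum by at most $\sum_b\rho_{t,\eta}(b)$. Multiplying over stages gives
$$\sum_\xi M^\eta(\xi)\Big(\frac{M^\eta(\xi)}{M(\xi)}\Big)^p\le\exp\big(p\Psi'+O(L^{2/3}\log L)\big).$$
By Markov's inequality, there is $\sigma_2=O(L^{5/6}\log L)$ such that, for every $\eta\in\mathcal H$,
$$M^\eta\{M^\eta>e^{\Psi'+\sigma_2}M\}\le e^{-\sigma_1}L^{-5}.$$

Suppose a typical $\xi$ has $Q(\xi)>e^{\Psi'+\sigma_1+\sigma_2}M(\xi)$. Then it belongs to the set just displayed, for the $\eta$ that attains the maximum in (9). By (9), such trajectories have total $Q$-probability at most $|\mathcal H|L^{-5}\le L^{-3}$.

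Let $R$ be the normalization of $M$. It is a product measure with $U_R(K)=O(L^{-3})$ at $K=e^{\Psi'+\sigma_1+\sigma_2+1}$. Lemma 2 gives $N_{1/L}(R)\le\lceil4L^2K\rceil$. Together with (4), this proves the first upper bound of Theorem 4. The upper bound for fixed $\epsilon$ follows from $N_\epsilon\le N_{1/L}$ and $\Psi\le L/e$. ∎

### B.3 The Lower Bound in Theorem 4

The case $T=1$ is trivial. Otherwise put $n=\min\{T-1,\lfloor L^{3/2}\rfloor\}$, and leave all stages after stage $n$ idle.

**Step 1 (Construction).** For an integer $1\le k\le\lceil L^{1/4}\rceil$, set
$$\nu=0,\qquad d_v=(2n+2)^{k+1-v},\qquad \ell=\frac{L-\log(2d_0)}n,\qquad q=e^{-\ell/k}.$$
At stage $0$, quit has probability $1/2$ and cost zero. The other actions are $i\in\{0,\dots,k\}$, with costs $d_i$. Each of the next $n$ stages independently draws $j\in\{0,\dots,k\}$ with $P(j\ge i)=q^i$, at cost $-d_{j+1}$.

Given the initial action $i$, we have $\mathcal J>0$ exactly when every $j_t\ge i$. In that case $1\le d_i/2\le\mathcal J\le d_i$. Thus $V_i=\mathbb E[\phi(\mathcal J)\mid i]\ge e^{-n\ell}$.

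Choose the probabilities of the actions $i$ in proportion to $1/V_i$. Then $\delta\ge e^{-n\ell}/(2d_0)=e^{-L}$, and $i$ is uniform under $Q$. If $\pi_i$ denotes the law of $j$ given $j\ge i$, then $Q(\cdot\mid i)\le2\pi_i^{\otimes n}$.

**Step 2 (Capacity).** Define
$$C_k=\log\big(1+k(1-q)q^{q/(1-q)}\big).$$
Let $\pi^*$ be the distribution with $\pi^*(j)=e^{-C_k}(1-q)q^{q/(1-q)}$ for $j<k$ and $\pi^*(k)=e^{-C_k}$. We have $\mathrm{KL}(\pi_k\|\pi^*)=C_k$. For $i<k$,
$$\mathrm{KL}(\pi_i\|\pi^*)=(1-q)\log\frac{1-q}{\pi^*(i)}+q\log q+q\,\mathrm{KL}(\pi_{i+1}\|\pi^*).$$
Backward induction shows that all these divergences equal $C_k$.

The ratio $\pi^*(j)/\pi_0(j)$ is nondecreasing in $j$, so $\pi^*$ is a mixture of the $\pi_i$. Averaging with the mixture weights, $\mathrm{KL}(\pi_i\|R')$ has mean $C_k+\mathrm{KL}(\pi^*\|R')\ge C_k$ for every law $R'$.

Finally, $q^{q/(1-q)}\ge1/e$ and $k(1-q)\ge\ell/(1+\ell/k)$. Hence
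$$C_k\ge\log\Big(1+\frac{\ell}{e(1+\ell/k)}\Big)\ge\log(1+\ell/e)-\ell/k.\tag{10}$$

**Step 3 (Uncovered mass).** Let $R$ be any product sampler. For $1\le t\le n$, obtain $R'_t$ by mixing $R_t$ with the uniform law, giving the latter weight $1/(n+1)$. Then $\prod_{t=1}^nR_t\le e\prod_{t=1}^nR'_t$, and $\log(\pi_i/R'_t)\le O(\log L)$.

By Step 2, some $i$ has $\sum_t\mathrm{KL}(\pi_i\|R'_t)\ge nC_k$. Consider
$$W=\sum_{t=1}^n\log\frac{\pi_i(j_t)}{R'_t(j_t)}.$$
Under $\pi_i^{\otimes n}$ it has mean at least $nC_k$. By Lemma 9, its variance is $O(n\log^2L)=o(L^{5/3})$.

Let $\Omega$ be the event that the initial action is $i$, all $j_t\ge i$, and $W\ge nC_k-L^{5/6}$. Chebyshev's inequality gives $Q(\Omega)\ge(1-o(1))/(k+1)$, while $R(\Omega)\le\exp(1-nC_k+L^{5/6})$. By Lemma 2,
$$\operatorname{err}_R(N)\ge\frac{2-o(1)}{k+1}-2N\exp(1-nC_k+L^{5/6}).\tag{11}$$

**Step 4 (Choice of $k$).** For accuracy $1/L$, take $k=\lceil L^{1/4}\rceil$. Then (11) gives $\log N_{1/L}(R)\ge nC_k-O(L^{5/6})$. By (10),
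$$nC_k\ge\Psi(n,L)-\log(2d_0)-L/k\ge\Psi(T,L)-O(L^{3/4}).$$
Here we used that $\Psi(T,L)-\Psi(n,L)$ is at most $\log(1+L)$ if $n=T-1$, and at most $L^2/n=O(\sqrt L)$ otherwise. This proves the first lower bound.

For fixed $\epsilon<1$ and $T/L\to\infty$, take $k=1$. Then $\ell\to0$, so the first inequality in (10) gives $nC_1\ge(1/e-o(1))L$. The first term in (11) tends to one, and therefore $\log N_\epsilon(R)\ge(1/e-o(1))L$. ∎
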